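# SHARP RATES OF SIMULTANEOUS GREEDY APPROXIMATION ON SMOOTHNESS CLASSES

Claude

*Autonomous unpublished manuscript*

**Abstract.** We apply the Vector Weak Greedy Algorithm to all elements of a compact class $K$ in a Hilbert space at once. We study its worst error after $m$ steps over all dictionaries whose closed symmetric convex hull contains $K$. The class is assumed to lie in the ball of radius $1/2$ and to have Kolmogorov widths $O(n^{-r})$ with $r>1/2$. We prove that this error is bounded by a negative power of $m$ if and only if the closed symmetric convex hull of $K$ is equivalent to an ellipsoid. The error is always $O((\log m)^{-2r})$, and this order is attained. For classes that are unconditional in an orthonormal basis, we express its exact order through a functional that measures approximation of $K$ by ellipsoids, provided this functional satisfies a doubling condition. For balls of the Sobolev and Besov spaces $W^s_q$, $B^s_{q,\theta}$ in $L_2(\mathbb T^d)$, with $q\ne2$ and $s/d>\max(1/2,1/q)$, the exact order is $(\log m)^{-\kappa}$, where $\kappa=(s/d-\min(1/2,1/q))/|1/2-1/q|$.

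## 1. Introduction

A greedy expansion is built by repeatedly picking an element of a redundant system and subtracting from the residual its projection onto that element. In simultaneous approximation, one sequence of elements has to serve many functions. The known estimates for such expansions concern $N$ functions and degenerate as $N$ grows. We determine what replaces them when the algorithm is applied to a whole smoothness class.

Let $H$ be a real, separable, infinite-dimensional Hilbert space. A dictionary $\mathcal D$ is a set of unit vectors with dense span. We write $A_1(\mathcal D)$ for the closed convex hull of $\pm\mathcal D$, and put $\|f\|_{\mathcal D}:=\sup_{g\in\mathcal D}|\langle f,g\rangle|$. The operator $f\mapsto\langle f,u\rangle u$ is denoted by $u\otimes u$. For finite $K$, the following algorithm is due to Lutoborski and Temlyakov [9].

**Vector Weak Greedy Algorithm (VWGA).** *Let $K\subset H$ be compact, let $0<t\le1$, and put $Q_0:=I$. For $m\ge1$:*

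1. *Choose any $\varphi_m\in\mathcal D$ such that*
$$\max_{f\in K}|\langle Q_{m-1}f,\varphi_m\rangle|\ge t\max_{f\in K}\|Q_{m-1}f\|_{\mathcal D}.$$

2. *Put $Q_m:=(I-\varphi_m\otimes\varphi_m)Q_{m-1}$.*

Thus $Q_mf$ is the residual of $f$ after $m$ steps. We study
$$E_m(K,t):=\sup\ \max_{f\in K}\|Q_mf\|,$$
where the supremum is over all dictionaries with $K\subset A_1(\mathcal D)$ and all realizations of the first $m$ steps.

For a single element, power estimates go back to [2] and [14]; see [13] for recent developments. For $t=1$ the exact exponent $0.182\ldots$ follows from the work of Sil'nichenko [12] and of Klusowski and Siegel [5]. For finite sets, Leviatan and Temlyakov improved an estimate of [9] as follows.

**Theorem 1.1** ([7]). *If $K=\{f^1,\dots,f^N\}\subset A_1(\mathcal D)$, then*
$$\sum_{i=1}^N\|Q_mf^i\|^2\le N^2(1+mt^2/N)^{-t/(2N^{1/2}+t)}.$$

The size of an infinite class is usually measured by its Kolmogorov widths $d_n(K)$. If $\mathcal D$ is the whole unit sphere and $t=1$, the VWGA is the reduced basis greedy algorithm, which inherits any power rate of the widths [1]. General dictionaries behave very differently. Throughout the paper we assume that
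$$0<\max_{f\in K}\|f\|\le\tfrac12,\qquad d_n(K)=O(n^{-r})\ \text{ for some } r>\tfrac12. \tag{1.1}$$
The first condition is a normalization. The second is a restriction, and we do not treat rougher classes.

We begin with the classical smoothness classes.

**Theorem 1.2.** *Let $H=L_2(\mathbb T^d)$, $1\le q\le\infty$, $q\ne2$, and $s/d>\max(1/2,1/q)$. Let $X$ be a Banach space with continuous embeddings $B^s_{q,1}\subset X\subset B^s_{q,\infty}$, for instance $W^s_q$ or $B^s_{q,\theta}$. Let $K$ be the closure in $H$ of a ball of $X$ centered at zero, so small that $\|f\|\le1/2$ on $K$. Then for every $0<t\le1$,*
$$E_m(K,t)\asymp(\log m)^{-\kappa},\qquad \kappa=\frac{s/d-\min(1/2,1/q)}{|1/2-1/q|}.$$

For Lipschitz functions on the circle the order is therefore $(\log m)^{-2}$. The next theorem explains why $q=2$ is exceptional.

Neither the algorithm nor its error changes when $K$ is replaced by its closed symmetric convex hull. From now on we assume that this has been done. An *ellipsoid* is the image of the unit ball of $H$ under a bounded operator. We call $K$ *equivalent to an ellipsoid* if $\mathcal E\subset K\subset J\mathcal E$ for some ellipsoid $\mathcal E$ and some $J<\infty$. Finite-dimensional classes and balls of $W^s_2$ have this property.

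**Theorem 1.3.** *Let $K$ satisfy (1.1) and let $0<t\le1$.*

*(i) If $K$ is equivalent to an ellipsoid, then $E_m(K,t)=O(m^{-a})$ for some $a>0$.*

*(ii) Otherwise, for every $a>0$ there is $c>0$ such that $E_m(K,t)\ge cm^{-a}$ for all $m$.*

*(iii) In all cases $E_m(K,t)=O((\log m)^{-2r})$. For each $r>1/2$ this order is attained by some $K$ satisfying (1.1).*

The logarithmic rates come from a general result. Let
$$p(u):=\max_{f\in K}|\langle f,u\rangle|.$$
For $J\ge1$ define
$$\delta_K(J)^2:=\inf\{\operatorname{tr}B:\ \langle Mu,u\rangle\le p(u)^2\le J^2\langle Mu,u\rangle+\langle Bu,u\rangle\ \text{ for all }u\in H\}, \tag{1.2}$$
where $M$ and $B$ range over positive semidefinite operators. This measures, in the Hilbert–Schmidt sense, the part of $K$ not covered by the $J$-fold dilate of an inscribed ellipsoid. Its companion is
$$\gamma_K(J)^2:=\sup\Big\{\sum_l p(c_l)^2-J^2\sum_l p(w_l)^2:\ \sum_l c_l\otimes c_l=\sum_l w_l\otimes w_l\le I\Big\}, \tag{1.3}$$
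where the supremum is over finite systems in $H$. Both functions are nonincreasing.

A function $\omega:[1,\infty)\to(0,\infty)$ is *regular* if it is nonincreasing and $\omega(2x)\ge c_\omega\omega(x)$ for some $c_\omega>0$. Such a function is bounded below by a multiple of a negative power of $x$. We call $K$ *unconditional with constant $U$* if there is an orthonormal basis of $H$ such that $DK\subset UK$ for every diagonal operator $D$ with $\|D\|\le1$.

**Theorem 1.4.** *Let $K$ satisfy (1.1), let $0<t\le1$, and let $\omega$ be regular. The following hold for $m\ge3$, with positive constants independent of $m$.*

*(i) If $\delta_K=O(\omega)$, then $E_m(K,t)\le C\omega(\log m)/\log m$.*

*(ii) If $\omega=O(\gamma_K)$, then $E_m(K,t)\ge c\,\omega(\log m)/\log m$.*

*(iii) If $K$ is unconditional and $\delta_K$ is regular, then*
$$E_m(K,t)\asymp\frac{\delta_K(\log m)}{\log m}.$$

All lower estimates are proved for the prescribed class $K$ and for exact maximization, $t=1$. The dictionary in them depends on $m$. The logarithmic rate is caused by the selection rule: Corollary 3.1 shows that selecting for a suitable ellipsoid inside $K$ gives a power rate on all of $K$.

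Section 2 contains the geometric preliminaries. The upper estimates are proved in Section 3, the lower estimates in Section 4, and Theorem 1.2 in Section 5. Constants $C,c>0$ may depend on $K$, $r$, $t$ and $\omega$, but never on $m$ or $\mathcal D$.

## 2. Approximation of a class by ellipsoids

We use the theorem of Kiefer and Wolfowitz [4], which is a form of John's theorem. Every compact set in $\mathbb R^n$ carries a finitely supported probability measure $\mu$ such that $\langle x,u\rangle^2\le n\int\langle y,u\rangle^2\,d\mu(y)$ for all $x$ in the set and all $u\in\mathbb R^n$.

**Lemma 2.1.** *For each $j\ge0$ there are an orthogonal projection $P_j$ of rank at most $2^{j+1}$ and operators $M_j,B_j\ge0$, with $\operatorname{tr}B_j\le C2^{-j(2r-1)}$, such that*
$$p(u-P_ju)^2\le\langle B_ju,u\rangle, \tag{2.1}$$
$$\langle M_ju,u\rangle\le p(u)^2\le6\cdot2^j\langle M_ju,u\rangle+\langle B_ju,u\rangle. \tag{2.2}$$
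*In particular, $\delta_K(J)=O(J^{1-2r})$. Moreover, $p(u)^2\le\langle B_*u,u\rangle$ for some trace class operator $B_*$.*

*Proof.* Add together nearly optimal subspaces of dimensions $1,2,\dots,2^j$. This gives increasing projections $P_j$ with $\|f-P_jf\|\le C2^{-jr}$ on $K$. With $\Delta_i:=P_{i+1}-P_i$, the Cauchy–Schwarz inequality gives
$$p(u-P_ju)^2\le C\Big(\sum_{i\ge j}2^{-ir}\|\Delta_iu\|\Big)^2\le C2^{-j(r-1/2)}\sum_{i\ge j}2^{-i(r+1/2)}\|\Delta_iu\|^2. \tag{2.3}$$
The last quadratic form has trace at most $C2^{-j(2r-1)}$.

Apply the Kiefer–Wolfowitz theorem to $P_jK$. We obtain a convex combination $M_j$ of operators $f\otimes f$, $f\in K$, such that $p(P_ju)\le2^{(j+1)/2}\|M_j^{1/2}P_ju\|$. Hence
$$p(u)\le2^{(j+1)/2}\|M_j^{1/2}u\|+2^{(j+1)/2}\|M_j^{1/2}(I-P_j)u\|+p(u-P_ju).$$
The Hilbert–Schmidt norm of $M_j^{1/2}(I-P_j)$ is at most $C2^{-jr}$. Squaring, we obtain an operator $B_j$ of the required trace that satisfies both (2.1) and (2.2). Finally, take $B_*:=6M_0+B_0$. $\square$

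The next proof adapts the separation argument for factorization through Hilbert space; compare Kwapień [6]. It uses the Mazur–Orlicz theorem [10]. Let $\Phi$ be sublinear on a real vector space, and suppose that $\sum a_\alpha s_\alpha\le\Phi(\sum a_\alpha z_\alpha)$ for all finite combinations with $a_\alpha\ge0$. Then there is a linear functional $\ell\le\Phi$ with $\ell(z_\alpha)\ge s_\alpha$ for all $\alpha$.

**Lemma 2.2.** *(i) $\gamma_K\le\delta_K$.*

*(ii) If $\gamma_K(J)=0$ for some $J$, then $K$ is equivalent to an ellipsoid.*

*(iii) If $K$ is unconditional with constant $U$, then $\delta_K(U^2J)\le U\gamma_K(J)$.*

*Proof.* (i) Let $A\le I$ be the common operator in (1.3), and let $M,B$ be as in (1.2). Then
$$\sum p(c_l)^2\le J^2\operatorname{tr}(MA)+\operatorname{tr}(BA)\le J^2\sum p(w_l)^2+\operatorname{tr}B.$$

(ii) On symmetric operators of finite rank consider the sublinear functional
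$$\Phi(A):=J^2\inf\Big\{\sum p(w_l)^2:\ \sum w_l\otimes w_l\ge A\Big\}.$$
If $\sum c_l\otimes c_l\le\sum w_l\otimes w_l$, we may enlarge the system $\{c_l\}$ to obtain equality, and then rescale both systems. Thus $\gamma_K(J)=0$ implies $\sum p(c_l)^2\le\Phi(\sum c_l\otimes c_l)$. The Mazur–Orlicz theorem yields a quadratic form $\ell(u\otimes u)$ lying between $p(u)^2$ and $J^2p(u)^2$. This proves (ii).

(iii) We work with finitely supported vectors in the given basis, and write $u^2$ for the coordinatewise square. Suppose that $a:=\sum c_l^2\le\sum w_l^2$ and $\max_i a_i=1$. Shrink the coordinates of the $w_l$ to obtain equality. Then replace every vector of both systems by all its sign changes, scaled so as to preserve the sums of squares. Both operators in (1.3) become $\operatorname{diag}(a)$. Since $p(Du)\le Up(u)$ for diagonal contractions $D$, the original systems satisfy
$$\sum p(c_l)^2\le U^4J^2\sum p(w_l)^2+U^2\gamma_K(J)^2.$$
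By homogeneity, every finite system $\{c_l\}$ satisfies $\sum p(c_l)^2\le\Phi_1(a)+\Phi_2(a)$, where $a=\sum c_l^2$ and
$$\Phi_1(a):=U^4J^2\inf\Big\{\sum p(w_l)^2:\sum w_l^2\ge a\Big\},\qquad \Phi_2(a):=U^2\gamma_K(J)^2\max_i(a_i)_+ .$$

Apply the Mazur–Orlicz theorem to $\Phi_1(a)+\Phi_2(a')$ and the points $(u^2,u^2)$. We get linear functionals $\ell_1\le\Phi_1$ and $\ell_2\le\Phi_2$ with $p(u)^2\le\ell_1(u^2)+\ell_2(u^2)$. Their coefficients are nonnegative, and those of $\ell_2$ sum to at most $U^2\gamma_K(J)^2$. Also $\ell_1(u^2)\le U^4J^2p(u)^2$. These inequalities extend to $H$ by continuity, which proves (iii). $\square$

A *Parseval frame* of a finite-dimensional Euclidean space $L$ is a finite system with $\sum c_l\otimes c_l=I_L$. Zero vectors are allowed. To *split* a vector $c$ into $n$ parts means to replace it by $n$ copies of $n^{-1/2}c$. This preserves the Parseval property.

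A *model* is a finite-dimensional Euclidean space $L$ together with a linear contraction $S:L\to H$. Let $\Lambda^+(L)$ and $\Lambda^-(L)$ be the largest and the smallest values of $(\sum p(Sc_l)^2)^{1/2}$ over Parseval frames of $L$. Both are attained by frames of at most $3(\dim L)^2$ vectors. To see this, apply Carathéodory's theorem to the compact set $\{(x\otimes x,p(Sx)^2):\|x\|=1\}$. We also put
$$\operatorname{rad}L:=\max_{\|x\|=1}p(Sx)=\max_{f\in K}\|S^*f\|\le\Lambda^+(L).$$

Systems as in (1.3), with common operator $A$, give a model with $L=\operatorname{range}A$ and $S=A^{1/2}$. Since $\{A^{-1/2}c_l\}$ and $\{A^{-1/2}w_l\}$ are Parseval frames of $L$,
$$\Lambda^+(L)^2\ge\sum p(c_l)^2,\qquad \Lambda^-(L)^2\le\sum p(w_l)^2. \tag{2.4}$$

**Lemma 2.3.** *There is $C$ with the following property. If $J\ge C$ and $0<\sigma\le\min(1,\gamma_K(J)/10)$, then there is a model with $\|S\|\le1/2$ and*
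$$\dim L\le(J/\sigma)^C,\qquad \sigma\le\Lambda^+(L)\le2\sigma,\qquad \Lambda^-(L)\le5\sigma/J,\qquad \operatorname{rad}L\ge\sigma/J.$$

*Proof.* By (2.4) there is a model $L^0$ with $\Lambda^+(L^0)\ge\max(8\sigma,J\Lambda^-(L^0))$. Take the least $j$ with $\operatorname{tr}B_j\le(\sigma/J)^2$. Put $L'':=\ker(P_jS)$ and $L':=L^0\ominus L''$. Then $\dim L'\le2^{j+1}$, which is bounded by a power of $J/\sigma$. By (2.1), $\Lambda^+(L'')\le\sigma/J$.

The projection of a Parseval frame onto a subspace is a Parseval frame of that subspace. The triangle inequality therefore gives
$$\Lambda^+(L')\ge\Lambda^+(L^0)-\sigma/J\ge\tfrac12\Lambda^+(L^0),\qquad \Lambda^-(L')\le\Lambda^-(L^0)+\sigma/J\le4\Lambda^+(L')/J.$$
Multiply $S$ on $L'$ by $\sigma/\Lambda^+(L')$, which is at most $1/4$. For large $J$ there is $e\in H$ with $\|e\|\le1/4$ and $p(e)=\sigma/J$. The space $L:=L'\oplus\mathbb R$, with the map $(x,\xi)\mapsto Sx+\xi e$, has all the stated properties. $\square$

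## 3. Upper estimates for the VWGA

Fix a realization with $K\subset A_1(\mathcal D)$. If it has only finitely many steps, extend it with weakness parameter $t/2$ and replace $t$ by $t/2$. This affects only the constants. Put $v_m:=Q_{m-1}^*\varphi_m$. Then
$$Q_mf=f-\sum_{k\le m}\langle f,v_k\rangle\varphi_k,\qquad Q_m^*Q_m=I-\sum_{k\le m}v_k\otimes v_k. \tag{3.1}$$
The greedy step says that $p(v_m)\ge t\,\Theta_m$, where $\Theta_m:=\sup_{g\in\mathcal D}p(Q_{m-1}^*g)$. Define
$$R_j:=\sum_{m\ge2^j}p(v_m)^2.$$
By (3.1) and Lemma 2.1, $R_0\le\operatorname{tr}B_*$.

Let $M\ge0$ satisfy $\langle Mu,u\rangle\le p(u)^2$ for all $u$. Put
$$a_j:=\operatorname{tr}\big(Q_{2^j-1}MQ_{2^j-1}^*\big),\qquad \bar a_0:=a_0,\qquad \bar a_{j+1}:=z\bar a_j+(1-z)a_{j+1},\quad z:=2^{-1/2}.$$
Both sequences are nonincreasing, and $a_j\le\bar a_j\le\operatorname{tr}B_*$. If $M,B$ are as in (1.2), then (3.1) gives
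$$R_j\le J^2a_j+\operatorname{tr}B. \tag{3.2}$$

The following lemma bounds $a_j$ in terms of $R_j$. Its starting point, pairing a residual with its own expansion, comes from [3] and [2].

**Lemma 3.1.** *For $j\ge0$ and $n\ge1$,*
$$\bar a_{j+n}\le Ce^{-cj}+e^{-n/24}\,\bar a_j+\frac{576\,R_j}{t^2n^2}, \tag{3.3}$$
*with $C,c$ independent of $M$.*

*Proof.* Write $M=\sum f_l\otimes f_l$, with orthogonal $f_l$ of nonincreasing norms. The ellipsoid with semiaxes $f_l$ lies in $K$. Hence $f_l\in K$ and $\|f_l\|\le d_{l-1}(K)\le Cl^{-r}$.

Given $i$, let $m$ minimize $\Theta_m$ on $[2^i,2^{i+1})$, and put $\zeta_i:=2^i\Theta_m^2$. Then $\sum_{i\ge j}\zeta_i\le R_j/t^2$. In particular, $\Theta_m\le C2^{-i/2}$. With $Q:=Q_{m-1}$, (3.1) gives
$$a_{i+1}\le\sum_l\|Qf_l\|^2=\sum_l\langle Qf_l,f_l\rangle-\sum_{k<m}\langle Mv_k,Q^*\varphi_k\rangle.$$
Since $f_l\in K\subset A_1(\mathcal D)$, the first sum on the right is at most
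$$\sum_l\min(\Theta_m,Cl^{-2r})\le C\Theta_m^{1-1/(2r)}\le Ce^{-ci}=:\varepsilon_i.$$
In the second sum, $\|M^{1/2}Q^*\varphi_k\|\le\Theta_m$. The sum of $\|M^{1/2}v_k\|^2$ over $2^l\le k<2^{l+1}$ equals $a_l-a_{l+1}$. Consequently,
$$a_{i+1}\le\varepsilon_i+\zeta_i^{1/2}\sum_{l\le i}z^{i-l}(a_l-a_{l+1})^{1/2}.$$

Put $D_i:=\bar a_i-\bar a_{i+1}$. Then
$$D_i=(1-z)(\bar a_i-a_{i+1})=(1-z)\sum_{l\le i}z^{i-l}(a_l-a_{l+1}).$$
As $(1-z)^{-1}<4$, the Cauchy–Schwarz inequality yields $\bar a_i\le\varepsilon_i+4D_i+4(\zeta_iD_i)^{1/2}$. So for every $i$ at least one of the following holds:
$$\bar a_i\le3\varepsilon_i,\qquad D_i\ge\bar a_i/12,\qquad \bar a_i^2\le144\,\zeta_iD_i.$$

Consider $j\le i<j+n$. If the first alternative occurs, or if the second occurs at least $n/2$ times, then (3.3) follows. Otherwise the third occurs at least $n/2$ times. We may assume $\bar a_{j+n}>0$, and then each occurrence gives $\bar a_{i+1}^{-1}-\bar a_i^{-1}\ge(144\zeta_i)^{-1}$. Summing and using the Cauchy–Schwarz inequality, we obtain
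$$\bar a_{j+n}^{-1}\ge\frac{(n/2)^2}{144\sum_{i\ge j}\zeta_i}\ge\frac{t^2n^2}{576R_j}.\qquad\square$$

*Proof of Theorem 1.4 (i).* Combine (3.2) with (3.3) for $j=n$, and take the infimum over $M,B$. This gives
$$R_{2n}\le\delta_K(J)^2+CJ^2e^{-cn}+\frac{576J^2}{t^2n^2}R_n.$$
Take $J=\alpha n$, where $\alpha>0$ satisfies $576\alpha^2/t^2\le c_\omega^2/2$. By regularity of $\omega$, for $n\ge1/\alpha$,
$$\frac{R_{2n}}{\omega(2n)^2}\le C+\frac12\,\frac{R_n}{\omega(n)^2}.$$
Hence $R_n\le C\omega(n)^2$ when $n$ is a power of two.

Now apply (3.3) with $j=n$ and $M=f\otimes f$, $f\in K$. For $m\ge2^{2n}$ we get
$$\|Q_mf\|^2\le Ce^{-cn}+CR_n/n^2\le C\omega(n)^2/n^2.$$
It remains to take the largest admissible power of two $n$. $\square$

Together with Lemma 2.1, this proves the upper estimate in Theorem 1.3 (iii).

*Proof of Theorem 1.3 (i).* Here the inequalities in (1.2) hold with $B=0$ for some $M$ and $J$. By (3.2), $R_j\le J^2\bar a_j$. For a sufficiently large fixed $n$, (3.3) becomes $\bar a_{j+n}\le Ce^{-cj}+\bar a_j/2$. Thus $a_j$ decays exponentially in $j$. Finally, for $f\in K$ and $m\ge2^j$,
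$$\|Q_mf\|^2\le\sup_{\|g\|=1}p(Q_m^*g)^2\le J^2a_j.\qquad\square$$

**Corollary 3.1.** *For every $K$ satisfying (1.1) there is an ellipsoid $\mathcal E\subset K$ with the following property. If $K\subset A_1(\mathcal D)$ and $Q_m$ is produced by the VWGA for $\mathcal E$, then $\max_{f\in K}\|Q_mf\|\le Cm^{-c}$.*

*Proof.* Let $M:=\sum_{j\ge1}2^{-j}M_j$, and let $\mathcal E$ be the image of the unit ball under $M^{1/2}$. By (2.2), $\mathcal E\subset K$ and
$$\max_{f\in K}\|Q_mf\|\le C2^j\max_{f\in\mathcal E}\|Q_mf\|+C2^{-j(r-1/2)}.$$
Apply Theorem 1.3 (i) to $\mathcal E$, and take $2^j$ comparable to a small power of $m$. $\square$

## 4. Lower estimates for the VWGA

Since $E_m(K,t)\ge E_m(K,1)$, it suffices to treat $t=1$.

We keep a residual from decaying by moving it to new coordinates through many small projections. This idea underlies the equalizer constructions of [8] and [7], where the small steps are permitted by a small weakness parameter. Here the steps must be exact maximizers. We arrange that each small projection leaves a remainder which makes the next group of dictionary elements the greedy choice. The remainder is measured in a frame on which $p$ is large, and the motion in a frame on which $p$ is small.

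The first lemma converts a suitable product of projections into a realization of the VWGA.

**Lemma 4.1.** *Let $W$ be a finite-dimensional Euclidean space and $T:W\to H$ a linear contraction with $\|T^*f\|\le\rho\le1$ on $K$. For $b=1,\dots,n$ let $X_b=A_b\oplus U_b\subset W$ be an orthogonal sum, and let $\Pi_b$ be the orthogonal projection onto $X_b$. Put*
$$V_0:=T^*,\qquad V_b:=(I-\Pi_b)V_{b-1},\qquad p_b(w):=\max_{f\in K}|\langle V_bf,w\rangle|.$$
*Let $100\le k_1\le\dots\le k_n$, $0<\eta_1\le\rho$, and $\eta_{b+1}:=2^{-1/k_b}\eta_b$. Assume the following for every $b$.*

*(a) $p_i=0$ on $U_b$ for all $i\ne b-1$.*

*(b) There are Parseval frames $\{c_l\}$ of $U_b$ and $\{w_l\}$ of $A_b$, with at most $N_b$ vectors each, and a number $\Gamma_b\ge600k_b(N_b\rho\eta_b)^{1/2}>0$, such that*
$$\sum_lp_{b-1}(c_l)^2\ge\Gamma_b^2,\qquad \sum_l\max_ip_i(w_l)^2\le(\Gamma_b/600)^2.$$

*(c) If $\eta_{b'}\ge8\eta_b$, then $X_{b'}$ is orthogonal to $X_b$ and to $V_{b-1}K$.*

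*(d) For $f\in K$, each of $p_{b-1}(T^*f)$, $p_b(T^*f)$ and $\|\Pi_bT^*f\|^2$ is at most $\eta_b/100$.*

*Then $E_m(K,1)\ge\max_{f\in K}\|V_nf\|$ for all $m\le(\rho/\eta_n)^{1/2}$.*

*Proof. Step 1: balancing the frames.* Fix $b$ and put
$$x:=\Gamma_b/(6N_b^{1/2})\ge100k_b(\rho\eta_b)^{1/2}.$$
Split each $c_l$ with $p_{b-1}(c_l)\ge3x$ into $\lfloor p_{b-1}(c_l)^2/(9x^2)\rfloor$ parts. This produces at least $4N_b-N_b=3N_b$ vectors with $p_{b-1}\ge3x$. Pair each frame vector $c'$ having $p_{b-1}(c')<x$ with its own such vector $c$, and replace the pair by $(c\pm c')/\sqrt2$. We now have a Parseval frame of $U_b$ with at least $3N_b$ vectors, all satisfying $p_{b-1}\ge x$.

Split the $w_l$ into at most $2N_b$ vectors in total, each with $\max_ip_i\le x/100$. Add zero vectors until the two frames have equal length. The vectors $v=(c_l\pm w_l)/\sqrt2$ then form a Parseval frame of $X_b$. By (a) they satisfy
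$$\nu(v):=p_{b-1}(v)\ge70k_b(\rho\eta_b)^{1/2},\qquad p_i(v)\le\nu(v)/99\quad(i\ne b-1). \tag{4.1}$$

*Step 2: the atoms.* Put $\ell_b:=\lceil(\rho/\eta_b)^{1/2}\rceil$ and $\eta_b^-:=(1-1/(4k_b))\eta_b$. Divide $(\eta_b^-,\eta_b)$ into $\ell_b$ equal open intervals, numbered from the top.

For each $v$ and each interval, the real numbers $R$ for which $\nu(v)(\ell_bR)^{-1/2}$ lies in that interval form an interval of length at least
$$\frac{\nu(v)^2}{2k_b\ell_b^2\eta_b^2}\ge\frac{\nu(v)^2}{8k_b\rho\eta_b}>1.$$
Choose an integer $R$ there, and take $R$ copies of $(\ell_bR)^{-1/2}v$. The copies attached to the $l$th interval form the *$l$th group*. The sum of their tensor squares is $\Pi_b/\ell_b$, so all the groups together form a Parseval frame of $X_b$.

Every Parseval frame is the orthogonal projection of an orthonormal basis of a larger space. Choose such a basis of $X_b\oplus Z_b$, where the new spaces $Z_b$ are orthogonal to $W$ and to each other. We call its elements the *atoms of block $b$*.

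*Step 3: the order of the atoms.* Start from the vectors $T^*f$, $f\in K$. Project out the atoms block by block, and within a block group by group. The order within a group is arbitrary. After block $b$ the residuals are $V_bf$. At any moment, the *value* of a vector is the maximum over $f\in K$ of the modulus of its inner product with the residual of $f$.

Suppose that group $l$ of block $b$ is the first unfinished group. The residual of $f$ lies in $W\oplus Z_b$. Its component in $W$ is $(I-\Sigma)V_{b-1}f$, where
$$\frac{l-1}{\ell_b}\Pi_b\le\Sigma\le\frac l{\ell_b}\Pi_b.$$
The operator $(I-(l/\ell_b)\Pi_b)V_{b-1}$ is a convex combination of $V_{b-1}$ and $V_b$, and $\rho/\ell_b\le(\rho\eta_b)^{1/2}$. Hence every $w\in W$ has value at most
$$\max\big(p_{b-1}(w),p_b(w)\big)+(\rho\eta_b)^{1/2}\|\Pi_bw\|. \tag{4.2}$$

The atoms of block $b$ are orthonormal. So the used ones have value zero, and each unused one has its value in the interval of its group.

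Consider an atom of a block $b'\ne b$, arising from a frame vector $v$. Its value is at most $\eta_{b'}/\nu(v)$ times the value of $v$, and $\|v\|\le1$. By (4.1), (4.2) and (c), its value is

- zero, if $\eta_{b'}\ge8\eta_b$;
- at most $\eta_{b+1}+\eta_b/(70k_b)$, if $b'=b+1$;
- at most $8\eta_b/99+3\eta_b/70$, in all other cases.

Since $\eta_{b+1}\le(1-1/(2k_b))\eta_b$, all these numbers are less than $\eta_b^-$. Thus the unused atoms of the current group have strictly larger values than all other atoms. Moreover, (4.2) and (d) show that
$$\text{the value of }T^*f\text{ is less than }\eta_b/8\quad\text{for every }f\in K. \tag{4.3}$$

*Step 4: the dictionary.* Let $\widetilde W:=W\oplus Z_1\oplus\dots\oplus Z_n\oplus\mathbb Rz_0$, where $\|z_0\|=1$, and extend $T$ by zero. Given $\varepsilon>0$, take an isometry $\Omega:\widetilde W\to H$ whose range is orthogonal to $TW$ and to a finite $\varepsilon$-net of $K$. Then
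$$\iota:=T+\Omega(I-T^*T)^{1/2}$$
is an isometry, and $\|\iota^*f-T^*f\|\le\varepsilon$ on $K$. Identify $\widetilde W$ with its image. Replacing $T^*f$ by $\iota^*f$ changes the value of each atom by at most $\varepsilon$. Step 3 involves finitely many strict inequalities between atoms, so they all persist for small $\varepsilon$.

Let $K'$ be the projection of $K$ onto $\widetilde W^\perp$. Define an orthonormal system $\{\psi_i\}$ inductively. Let $\psi_i$ be the direction of a longest residual of $K'$ after $\psi_1,\dots,\psi_{i-1}$ have been projected out, and let $\varrho_i$ be the length of that residual. Then $p(\psi_i)=\varrho_i\le1/2$, and $\varrho_i\downarrow0$ by compactness. If the process stops, the remaining $\varrho_i$ are zero.

The dictionary $\mathcal D$ consists of

1. all the atoms;
2. the vectors $\psi_i$;
3. for each $f\in K$, the two unit vectors of the form $f+\alpha z_0$;
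4. an orthonormal basis of the orthogonal complement of all the preceding vectors.

The third family ensures that $K\subset A_1(\mathcal D)$.

Suppose that so far we have selected $\psi_1,\dots,\psi_{i-1}$ and some atoms in the order of Step 3, with block $b$ the current one. Projections of these two kinds act in orthogonal subspaces. The fourth family has value zero, and the largest value in the second family is $\varrho_i$. The vector $z_0$ has value at most $\varepsilon$. By (4.3), for small $\varepsilon$ every element of the third family has value at most
$$\varrho_i^2+\eta_b/8+O(\varepsilon)\le\varrho_i/2+\eta_b/4<\max(\varrho_i,\eta_b^-).$$
So the maximum over $\mathcal D$ is attained at $\psi_i$ or at an unused atom of the current group. We select such an element and continue.

Since $\varrho_i\to0$, all blocks are finished after finitely many steps. The number of steps is at least $\ell_n\ge m$. At that moment the residual of $f$ has norm at least $\|V_nf\|-\varepsilon$. Residual norms do not increase, so the same bound holds at step $m$. Let $\varepsilon\to0$. $\square$

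We now describe the motion to which Lemma 4.1 will be applied.

**The rotation.** Let $G$ be a Euclidean space with a sufficiently long finite orthonormal basis $e_0,e_1,\dots,u_1,u_2,\dots$. For integers $j\ge0$ and $0\le\xi\le1$ put
$$e(j+\xi):=\cos(\pi\xi/2)\,e_j+\sin(\pi\xi/2)\,e_{j+1}.$$
Given integers $100\le k_1\le k_2\le\dots$, put $\vartheta_0:=0$ and $\vartheta_b:=\vartheta_{b-1}+1/k_b$, so that $\eta_b=\eta_12^{-\vartheta_{b-1}}$. In our applications no interval $(\vartheta_{b-1},\vartheta_b)$ contains an integer. Hence the angle between $e(\vartheta_{b-1})$ and $e(\vartheta_b)$ is $\theta_b:=\pi/(2k_b)$. Define
$$\lambda_0:=1,\quad \lambda_b:=\lambda_{b-1}\cos^3\theta_b,\qquad \beta_1:=1/k_1,\quad \beta_{b+1}:=\lambda_b\tan\theta_b,$$
$$s_b:=\lambda_be(\vartheta_b),\qquad y_b:=s_b+\beta_{b+1}u_{b+1}.$$
These definitions give
$$\lambda_b\ge\lambda_{b-1}\exp(-8/k_b^2),\qquad \beta_b\ge\lambda_b/k_b,\qquad \lambda_b\le\|y_b\|\le\sqrt2\,\lambda_b. \tag{4.4}$$

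For $b\ge1$, let $g_b$ be the unit vector in the direction of $s_{b-1}-y_b$. It is orthogonal to $u_b$. It is also orthogonal to $y_b$, because
$$\langle s_{b-1},y_b\rangle=\lambda_{b-1}^2\cos^4\theta_b=\|y_b\|^2.$$
Therefore projecting out $g_b$ sends $s_{b-1}$ to $y_b$, and projecting out $g_b$ and $u_b$ sends $y_{b-1}$ to $y_b$.

The space $G_b:=\operatorname{span}\{e(\vartheta_{b-1}),e(\vartheta_b),u_b,u_{b+1}\}$ contains $s_{b-1}$, $y_{b-1}$, $y_b$ and $g_b$. Since $e(\vartheta)\perp e(\vartheta')$ for $|\vartheta-\vartheta'|\ge2$,
$$G_{b'}\perp G_b\quad\text{if }\eta_{b'}\ge8\eta_b. \tag{4.5}$$
For every unit vector $g\in G_b$ and every $i$,
$$|\langle y_i,g\rangle|\le2\lambda_b,\qquad |\langle s_i,g\rangle|\le2\lambda_b. \tag{4.6}$$
For $i\ge b$ this follows from $\lambda_i\le\lambda_b$. For $i<b$, (4.5) shows that both products vanish unless $\vartheta_b-\vartheta_i<3.5$, and in that case $\lambda_i\le\exp(0.28)\lambda_b$.

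*Proof of Theorem 1.3 (ii).* Fix an integer $k\ge100$. By Lemma 2.2 (ii) and (2.4), there is a model $F$ with
$$\Lambda:=\Lambda^+(F)>0,\qquad \Lambda^-(F)\le\Lambda/(1200k).$$
Let $N$ bound the lengths of its two extremal frames. By scaling $S$ down we may make $\Lambda$ and $\|S\|$ as small as we wish. Take
$$W:=F\otimes G,\quad T^*f:=S^*f\otimes y_0,\quad U_b:=F\otimes u_b,\quad A_b:=F\otimes g_b,$$
$$k_b:=k,\qquad \rho:=2\Lambda,\qquad \eta_1:=1600\Lambda^2.$$

Then $V_bf=S^*f\otimes y_b$, so (a) holds, and (c) follows from (4.5). The quantities in (d) are at most $2\Lambda^2$, and they vanish if $\eta_1\ge8\eta_b$. This gives (d).

For (b), use the extremal frames of $F$ and put $\Gamma_b:=\lambda_b\Lambda/k$. The two frame inequalities follow from (4.4) and (4.6). Since $\lambda_b^2\ge2^{-\vartheta_b}$, the required lower bound on $\Gamma_b$ holds for all $b$ once $\Lambda$ is small in terms of $k$ and $N$.

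Choose $n$ with $\vartheta_{n-1}=\lceil2\log_2m\rceil$. Lemma 4.1 and (4.4) give
$$E_m(K,1)\ge\lambda_n\operatorname{rad}F\ge c(K,k)\,m^{-24/k}.$$
As $k$ is arbitrary, the assertion follows. $\square$

For the sharp estimate we need a model $L$ that depends on $m$, and we can no longer afford to scale it down. We therefore use a second model $F$ of much smaller dimension. It drives the motion during a short first phase, while the directions of $L$ are set in motion gradually.

*Proof of Theorem 1.4 (ii).* Since $E_m$ is nonincreasing, we may assume that $m$ is large.

*The parameters.* Fix $c_0>0$ such that $c_0\omega\le\min(1,\gamma_K/10)$. Put
$$k'':=\lceil2\log_2m\rceil,\qquad J:=10^4k'',\qquad \sigma:=c_0\omega(J),\qquad h:=\sigma^{-1/10}.$$
By regularity of $\omega$ and Lemmas 2.1 and 2.2 (i), $h$ lies between two fixed positive powers of $J$. Lemma 2.3 gives a model $L$ with
$$h^{-10}\le\Lambda^+(L)\le2h^{-10},\qquad \Lambda^-(L)\le\frac{h^{-10}}{2000k''},\qquad \operatorname{rad}L\ge\frac\sigma J. \tag{4.7}$$
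There is a constant $C_*$ such that $k''$, $\dim L$ and the lengths of the extremal frames of $L$ are at most $h^{C_*}$. Put
$$k':=\lceil(5C_*+21)\log_2h\rceil.$$
Then $100\le k'\le k''$ for large $m$.

Apply Lemma 2.3 again, with $10^4k'$ and $c_0\omega(10^4k')$ in place of $J$ and $\sigma$. The resulting model $F$ has dimension bounded by a power of $\log h$, and $\Lambda^+(F)$ is bounded below by a negative power of $\log h$. So its extremal frames have at most $h$ vectors, and after scaling it down we have
$$\Lambda^+(F)=h^{-8},\qquad \Lambda^-(F)\le\frac{h^{-8}}{2000k'}. \tag{4.8}$$
Let $S:F\oplus L\to H$ be the sum of the two maps.

The first phase consists of $n':=(k')^2$ blocks with $k_b=k'$. The second consists of $(k'')^2$ blocks with $k_b=k''$. Let $n$ be the total number of blocks. By (4.4), $\lambda_b\ge\exp(-16)$ throughout. Put
$$\rho:=2h^{-8},\qquad \eta_1:=h^{-15}.$$

*The subspaces.* Choose an orthonormal basis $\{\xi_l\}$ of $L$ so that $\xi_l$ maximizes $p(S\,\cdot)$ among unit vectors orthogonal to $\xi_1,\dots,\xi_{l-1}$. The numbers $p(S\xi_l)^2$ are nonincreasing, and their sum is at most $\Lambda^+(L)^2$.

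Put $L_0:=\{0\}$. For $b\ge1$ let $L_b$ be spanned by the first $\lceil h2^{\vartheta_b}\rceil$ basis vectors, or by all of them if there are fewer. Then
$$\operatorname{rad}(L\ominus L_b)^2\le4h^{-21}2^{-\vartheta_b}\quad(b\ge1),\qquad L_b=L\ \text{ if }\vartheta_b\ge k'-4. \tag{4.9}$$

Write $S^*f=f_F+\sum_bf_b$, where $f_F\in F$ and $f_b\in L_b\ominus L_{b-1}$. In $W:=(F\oplus L)\otimes G$ define
$$T^*f:=f_F\otimes y_0+\sum_bf_b\otimes s_{b-1}. \tag{4.10}$$
Then $T$ is a contraction, and $\|T^*f\|\le\rho$ on $K$.

Put $g_b':=g_b$ for $b<n'$, and $g_{n'}':=e(\vartheta_{n'-1})$. Define
$$U_b:=(F\oplus L_{b-1})\otimes u_b,\qquad A_b:=(F\otimes g_b')\oplus(L_b\otimes g_b)\qquad(b\le n'),$$
$$U_b:=L\otimes u_b,\qquad A_b:=L\otimes g_b\qquad(b>n').$$
Block $n'$ annihilates the $F$-component. Induction gives
$$V_if=\mathbf 1_{\{i<n'\}}\,f_F\otimes y_i+\sum_{b\le i}f_b\otimes y_i+\sum_{b>i}f_b\otimes s_{b-1}. \tag{4.11}$$
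Conditions (a) and (c) follow at once from (4.11) and (4.5).

*Condition (b) in the first phase.* By (4.11), $p_{b-1}(x\otimes u_b)=\beta_bp(Sx)$ for $x\in F\oplus L_{b-1}$. For $U_b$ use the frame attaining $\Lambda^+(F)$ together with the $\xi_l\in L_{b-1}$. For $A_b$ use the frame attaining $\Lambda^-(F)$ together with the $\xi_l\in L_b$. Take
$$N_b:=3h2^{\vartheta_b},\qquad \Gamma_b:=\lambda_bh^{-8}/k'.$$

The first frame inequality follows from (4.4) and (4.8). Each $\xi_l$ lies in a single space $L_{b'}\ominus L_{b'-1}$. So (4.11) and (4.6) bound the square root of the second frame sum by
$$2\lambda_b\big(\Lambda^-(F)+\Lambda^+(L)\big)\le\Gamma_b/600,$$
where we used (4.7), (4.8) and $k'=O(\log h)$. Finally, $N_b\rho\eta_b\le12h^{-22}$. This gives the required lower bound on $\Gamma_b$ for large $h$.

*Condition (b) in the second phase.* Here $p_{b-1}(x\otimes u_b)=\beta_bp(Sx)$ for all $x\in L$. If $L_i=L$, then (4.11) and (4.6) give $p_i(x\otimes g_b)\le2\lambda_bp(Sx)$.

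If $L_i\ne L$, then (4.9) gives $\vartheta_i<k'-4$. It also gives $\vartheta_{b'-1}<k'-4$ whenever $f_{b'}\ne0$. Since $\vartheta_{b-1}\ge k'$, it follows from (4.5) and (4.11) that $p_i=0$ on $A_b$.

Use the two extremal frames of $L$, and take
$$N_b:=h^{C_*},\qquad \Gamma_b:=\lambda_bh^{-10}/k''.$$
Both frame inequalities follow from (4.4) and (4.7). The lower bound on $\Gamma_b$ holds for large $h$, because
$$(k'')^4N_b\rho\eta_b\le h^{5C_*}2^{-k'}\le h^{-21}.$$

*Condition (d).* Fix $b$. Call the term with index $b'$ in (4.10) *old* if $\eta_{b'}\ge8\eta_b$, assigning the index $1$ to the $F$-term. By (4.5), old terms are orthogonal to $X_b$, $V_{b-1}K$ and $V_bK$.

Let $Y\subset F\oplus L$ be the sum of the subspaces that correspond to the other terms. Since the spaces $F$ and $L_{b'}\ominus L_{b'-1}$ are mutually orthogonal, (4.10) and (4.11) bound each quantity in (d) by $2(\operatorname{rad}Y)^2$.

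If there are no old terms, then $\eta_b>h^{-15}/8$ and $(\operatorname{rad}Y)^2\le h^{-16}+4h^{-20}$. Otherwise, let $b'$ be the last old index. Then $Y=L\ominus L_{b'}$, and (4.9) gives
$$(\operatorname{rad}Y)^2\le4h^{-6}\eta_{b'+1}\le32h^{-6}\eta_b.$$
In both cases (d) holds for large $h$.

*Conclusion.* We have $\vartheta_{n-1}\ge k''$, so $(\rho/\eta_n)^{1/2}\ge m$. Lemma 4.1, (4.11) and (4.7) give
$$E_m(K,1)\ge\lambda_n\operatorname{rad}L\ge\exp(-16)\,\frac{c_0\omega(J)}J\ge c\,\frac{\omega(\log m)}{\log m}.\qquad\square$$

*Proof of Theorem 1.4 (iii).* Lemma 2.2 (iii) and regularity give $\delta_K=O(\gamma_K)$. Apply parts (i) and (ii) with $\omega=\delta_K$. $\square$

## 5. Smoothness classes

*Proof of Theorem 1.2.* Put
$$\chi:=|1/2-1/q|,\qquad r:=s/d-(1/q-1/2)_+>1/2,$$
and let $q'$ be the exponent conjugate to $q$.

We use the wavelet description of periodic Besov spaces [11], [15]. There is an orthonormal basis of $L_2(\mathbb T^d)$, divided into levels of $n_j\asymp2^{jd}$ elements, such that the norm of $B^s_{q,\theta}$ is equivalent to the $\ell_\theta$-norm of the sequence
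$$n_j^{s/d+1/2-1/q}\,\|f_{(j)}\|_{\ell_q}.$$
Here $f_{(j)}$ is the vector of coefficients on level $j$. The two embeddings of $X$ therefore give
$$c\max_jp_{(j)}(u)\le p(u)\le C\sum_jp_{(j)}(u),\qquad p_{(j)}(u):=n_j^{-s/d-1/2+1/q}\|u_{(j)}\|_{\ell_{q'}}. \tag{5.1}$$
Comparison of the $\ell_{q'}$- and $\ell_2$-norms yields
$$n_j^{-r-\chi}\|u_{(j)}\|\le p_{(j)}(u)\le n_j^{-r}\|u_{(j)}\|. \tag{5.2}$$
In particular, $\|f_{(j)}\|\le Cn_j^{-r}$ on $K$, so (1.1) holds.

Fix a level $i$ and write $n:=n_i$. Define
$$\langle Mu,u\rangle:=c_1\sum_{j\le i}(n_j/n)^{\chi}\,n_j^{-2r-2\chi}\|u_{(j)}\|^2.$$
Since $\chi>0$, (5.1) and (5.2) give $\langle Mu,u\rangle\le p(u)^2$ for a small $c_1$ independent of $i$. By the Cauchy–Schwarz inequality,
$$\Big(\sum_{j\le i}n_j^{-r}\|u_{(j)}\|\Big)^2\le Cn^{2\chi}\langle Mu,u\rangle.$$
As in (2.3), the square of the corresponding sum over $j>i$ is bounded by a quadratic form of trace $O(n^{1-2r})$. Hence
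$$\delta_K(Cn^\chi)\le Cn^{1/2-r}. \tag{5.3}$$

For the opposite estimate, take $2^l$ coordinates on level $i$, where $n/2<2^l\le n$. Their span has two orthonormal bases: the coordinate vectors, and the normalized rows of a Hadamard matrix. By (5.1), $p\asymp n^{-r}$ on one of these bases and $p\asymp n^{-r-\chi}$ on the other. The larger values occur on the Hadamard basis if $q>2$, and on the coordinate basis if $q<2$. Inserting the two bases into (1.3), we obtain, for large $n$,
$$\gamma_K(cn^\chi)\ge cn^{1/2-r}. \tag{5.4}$$

By monotonicity and Lemma 2.2 (i), the estimates (5.3) and (5.4) imply
$$\gamma_K(J)\asymp\delta_K(J)\asymp J^{-(r-1/2)/\chi}.$$
Parts (i) and (ii) of Theorem 1.4 now give $E_m(K,t)\asymp(\log m)^{-1-(r-1/2)/\chi}$. It remains to note that $1+(r-1/2)/\chi=\kappa$. $\square$

For $q=\infty$ and $s=rd$, the class satisfies (1.1) with exponent $r$, and $\kappa=2r$. This completes the proof of Theorem 1.3 (iii).

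## References

[1] P. Binev, A. Cohen, W. Dahmen, R. DeVore, G. Petrova, and P. Wojtaszczyk, *Convergence rates for greedy algorithms in reduced basis methods*, SIAM J. Math. Anal. **43** (2011), 1457–1472.

[2] R.A. DeVore and V.N. Temlyakov, *Some remarks on greedy algorithms*, Adv. Comput. Math. **5** (1996), 173–187.

[3] L. Jones, *On a conjecture of Huber concerning the convergence of projection pursuit regression*, Ann. Statist. **15** (1987), 880–882.

[4] J. Kiefer and J. Wolfowitz, *The equivalence of two extremum problems*, Canad. J. Math. **12** (1960), 363–366.

[5] J.M. Klusowski and J.W. Siegel, *Sharp convergence rates for matching pursuit*, arXiv:2307.07679.

[6] S. Kwapień, *Isomorphic characterizations of inner product spaces by orthogonal series with vector valued coefficients*, Studia Math. **44** (1972), 583–595.

[7] D. Leviatan and V.N. Temlyakov, *Simultaneous approximation by greedy algorithms*, Adv. Comput. Math. **25** (2006), 73–90.

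[8] E.D. Livshits and V.N. Temlyakov, *On the convergence of a weak greedy algorithm*, Tr. Mat. Inst. Steklova **232** (2001), 236–247.

[9] A. Lutoborski and V.N. Temlyakov, *Vector greedy algorithms*, J. Complexity **19** (2003), 458–473.

[10] S. Mazur and W. Orlicz, *Sur les espaces métriques linéaires II*, Studia Math. **13** (1953), 137–179.

[11] Y. Meyer, *Wavelets and Operators*, Cambridge University Press, 1992.

[12] A.V. Sil'nichenko, *Rate of convergence of greedy algorithms*, Math. Notes **76** (2004), 582–586.

[13] A.S. Spivak and V.N. Temlyakov, *On weak greedy algorithms*, arXiv:2604.26064.

[14] V.N. Temlyakov, *Weak greedy algorithms*, Adv. Comput. Math. **12** (2000), 213–227.

[15] H. Triebel, *Function Spaces and Wavelets on Domains*, European Mathematical Society, 2008.
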